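# The Topological Types of the Domains of Maximal Monotone Operators of Type (D) in Separable Banach Spaces

Claude

*Autonomous unpublished manuscript*

We determine, up to homeomorphism, all domains of maximal monotone operators of type (D) in separable Banach spaces. This class contains every subdifferential and, in reflexive spaces, every maximal monotone operator. Each such domain is made nearly convex by a homeomorphism of its closure arbitrarily close to the identity. The dense domains other than the whole space are, up to homeomorphisms of the ambient spaces, exactly the $F_\sigma$ subsets of $\ell^2$ lying between $c_{00}$ and $\ell^1$. For the converse direction we prove that, in a separable Banach space, every $F_\sigma$ set between $D(\partial f)$ and $\operatorname{dom}f$ is the domain of a subdifferential.

Keywords: Maximal monotone operators, domain, type (D), convex representations, nearly convex sets, Z-sets

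2020 Mathematics Subject Classification: 47H05, 49J52, 57N20

## 1. Introduction

Throughout, $X$ is a separable real Banach space and $\langle\cdot,\cdot\rangle$ is its pairing with $X^*$. An operator $T:X\rightrightarrows X^*$ is identified with its graph, and $D(T)=\{x\mid T(x)\ne\emptyset\}$. It is *monotone* if $\langle x-y,x^*-y^*\rangle\ge0$ for any two of its points $(x,x^*),(y,y^*)$. It is *maximal monotone* if, in addition, it has no proper monotone extension.

Qualification conditions for sums are conditions on domains, so it matters what a domain can look like. In their paper on sums, Marques Alves and Svaiter [16, Section 4] establish three restrictions:

- $D(T)$ is an $F_\sigma$ set, a fact going back to Rockafellar [19].
- $D(T)\subset\operatorname{Pr}_X(\operatorname{dom}h)\subset\operatorname{cl\,conv}D(T)$ for every convex representation $h$ of $T$.
- If the affine hull of $D(T)$ is closed, then its relative algebraic and topological interiors coincide and are convex.

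These say little when the relative interior is empty, as is usual for differential operators. We ask what other restrictions there are.

Call a set *nearly convex* if it has a dense convex subset. Minty [17] proved that domains are nearly convex in finite dimensions, and Moffat, Moursi and Wang [18] asked which nearly convex sets occur there. Near convexity fails in Hilbert space (Example 6.6). Rockafellar's substitute in reflexive spaces is virtual convexity [20]: roughly, compact parts of $\operatorname{conv}D(T)$ can be moved continuously into $D(T)$ by small displacements. For subdifferentials, connectedness, contractibility and extension properties were studied by De Bernardi and Veselý [6, 7, 23]. Some hypothesis is needed in nonreflexive spaces. Building on Yang's counterexample to the sum conjecture [25], Boţ [4] gave a maximal monotone operator on $c_0$ with disconnected domain.

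For operators of type (D) we find all the topological restrictions. Let $B$ be the unit ball of $\ell^1$, regarded as a subset of $\ell^2$. Up to homeomorphism, the pairs $(\operatorname{cl}D(T),D(T))$ are exactly the pairs $(C_0,D_0)$ of the following two kinds:

**(I)** $C_0\subset\ell^2$ is nonempty, closed, convex and locally compact, and $D_0$ is a dense, nearly convex $F_\sigma$ subset of $C_0$.

**(II)** $C_0=B$, and $D_0$ is an $F_\sigma$ set with $B\cap c_{00}\subset D_0\subset B$.

This is Theorem 6.3. Section 6 also contains a topological form of Minty's theorem and the normal form for dense domains.

Two results lead there. Proposition 4.2 strengthens virtual convexity from maps to relative embeddings. Its proof is a parametric, constrained version of the Brøndsted–Rockafellar iteration of [13]; parametric variational principles were used for related purposes in [23]. Theorem 5.2 shows that, for subdifferentials, the first two restrictions listed above are sharp. The passage from embeddings to homeomorphisms follows the classical method of absorbing sets [3, 5].

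We write $B_X$ for the closed unit ball, $c_{00}$ for the finitely supported sequences and $t^+=\max\{t,0\}$. A *polytope* is the convex hull of a finite set. Subsets of $\ell^1$ always carry the topology of $\ell^2$. Partitions of unity are continuous and locally finite.

## 2. Basic results

A *convex representation* of a maximal monotone $T$ is a lower semicontinuous (l.s.c.) convex function $h$ on $X\times X^*$ such that $h(x,x^*)\ge\langle x,x^*\rangle$, with equality exactly on $T$. The Fitzpatrick function $\varphi_T$ is one [10].

A maximal monotone $T$ is of Gossez's *type (D)* if and only if

$$\inf_{(x,x^*)\in T}\ \tfrac12\|x-y\|^2+\tfrac12\|x^*-y^*\|^2+\langle x-y,x^*-y^*\rangle=0\qquad\forall (y,y^*)\in X\times X^*.\tag{1}$$

For this equivalence and the next theorem see [14, 15, 22, 24].

**Theorem 2.1.** *Subdifferentials of proper l.s.c. convex functions, and maximal monotone operators on reflexive spaces, are of type (D). If $T$ is of type (D), then $\operatorname{cl}D(T)$ is convex, and $\lambda(T+\partial\pi)$ is maximal monotone of type (D) for every $\lambda>0$ and every continuous convex $\pi:X\to\mathbb R$.*

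**Lemma 2.2.** *Let $T$ be maximal monotone and put*

$$F_n=\{x\in nB_X\mid T(x)\cap nB_{X^*}\ne\emptyset\}.\tag{2}$$

*These sets are closed and increase to $D(T)$. If $D(T)$ is dense and some $\operatorname{cl\,conv}F_n$ has an interior point, then $D(T)=X$.*

*Proof.* Closedness is proved in [16, Lemma 4.3]. By convexity and weak* compactness, $\operatorname{cl\,conv}F_n\subset\operatorname{Pr}_X(\operatorname{dom}\varphi_T)$. The last set has the same interior as $D(T)$ [21, Theorem 27.1]. When this interior is nonempty, it equals $\operatorname{int\,cl}D(T)$ [19]. □

## 3. Topological preliminaries

In this section $C$ is an infinite-dimensional closed convex subset of $X$. A closed set $A\subset C$ is a *Z-set* if every continuous map from a compact metric space into $C$ is a uniform limit of continuous maps into $C\setminus A$. By Baire's theorem, a closed set covered by countably many Z-sets is a Z-set. Compact subsets of an infinite-dimensional Banach space are Z-sets, since small translations push compact sets off them.

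Given an open cover $\mathcal U$, a map $g$ is *$\mathcal U$-small* if each pair $\{x,g(x)\}$ lies in a member of $\mathcal U$. We need the following classical results.

**Theorem 3.1.**

(a) *If $C$ is not locally compact, it is homeomorphic to $\ell^2$* [8]. *If it is locally compact, it is a Hilbert cube manifold* [11]. *If it is compact, it is homeomorphic to the Hilbert cube (Keller, see* [3]*).*

(b) *For every open cover $\mathcal U$ of $C$ there is an open cover $\mathcal V$ such that every $\mathcal V$-small homeomorphism between two Z-sets of $C$ extends to a $\mathcal U$-small homeomorphism of $C$* [1, 2].

(c) *A finite-dimensional closed subset of the Hilbert cube is a Z-set if its complement is uniformly locally simply connected* [12].

For homeomorphisms $H,H':C_0\to C$ between two such convex sets, put

$$d(H,H')=\sup\|H-H'\|+\sup\|H^{-1}-H'^{-1}\|.$$

**Lemma 3.2.** *Given $H$ and $\eta>0$, there is an open cover $\mathcal U$ of $C$ such that $d(G\circ H,H)\le\eta$ for every $\mathcal U$-small homeomorphism $G$ of $C$. The same holds for composition on the right, with a cover of $C_0$. If $\sum_nd(H_{n+1},H_n)<\infty$, then $H_n$ converges uniformly to a homeomorphism.*

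*Proof.* Use open sets $U$ such that $U$ and $H^{-1}(U)$ have diameter at most $\eta/2$. For the last assertion, $H_n$ and $H_n^{-1}$ converge uniformly to continuous maps, which are inverse to each other. □

**Lemma 3.3.** *The following are Z-sets in $C$:*

(a) *polytopes;*

(b) *finite-dimensional compact sets $A$ for which there is a continuous linear $P:X\to\mathbb R^N$ such that $\operatorname{int}P(C)\neq\emptyset$ and $P(A)$ lies in an affine subspace $L$ of dimension at most $N-3$;*

(c) *when $C=\ell^2$, closed sets contained in $\ell^1$.*

*Proof.* By partitions of unity, a map from a compact space into $C$ can be approximated by a map $\sigma$ into a polytope whose vertices lie in any given dense subset of $C$.

For (a), replace $\sigma$ by $(1-t)\sigma+tc$, where $t>0$ is small and $c\in C$ is outside the affine hull of the two polytopes. For (c), take the vertices in $c_{00}$ and add a small vector of $\ell^2\setminus\ell^1$.

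In (b), we may assume that $C$ is locally compact, by Theorem 3.1(a). For large $r$ the set $C_r=C\cap rB_X$ is a Hilbert cube containing $A$, and $P(C_r)$ has interior points. Let $\sigma$ be a piecewise affine map of a square into $C_r$, and let $t\in(0,1)$. If $(1-t)\sigma+tc$ meets $A$, then

$$Pc\in t^{-1}\bigl(L-(1-t)P(\operatorname{im}\sigma)\bigr).$$

This set lies in finitely many proper affine subspaces of $\mathbb R^N$, so some $c\in C_r$ avoids it.

Thus discs in $C_r$ can be approximated by discs missing $A$. A small loop in $C_r\setminus A$ bounds a small disc in $C_r$. Approximate that disc closely and join the two boundary loops by segments. This contracts the loop within a small subset of $C_r\setminus A$. By Theorem 3.1(c), $A$ is a Z-set in $C_r$ for all large $r$, and hence in $C$. □

**Lemma 3.4.** *Let $S\subset\ell^1$ be closed in $\ell^2$, and let $\mathcal V$ be an open cover of $\ell^2$. There is a $\mathcal V$-small closed embedding $\Phi:\ell^2\to\ell^2$ which fixes $S$ pointwise and takes its values in $\ell^1$.*

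*Proof.* By Theorem 3.1(a) there is a homeomorphism $e:\ell^2\to B$. Arrange the vectors $2^{-l-1}(1,e(x))$, $l\ge1$, on disjoint sets of coordinates, and call the resulting sequence $c(x)$. Then $c$ is a closed embedding and $1/4\le\|c(x)\|_2\le\|c(x)\|_1\le1$. Moreover,

$$s>0,\quad s\,c(x)-t\,c(y)\in c_{00}\quad\Longrightarrow\quad x=y,\tag{3}$$

because one whole block of the difference must vanish.

Choose a continuous $\rho:\ell^2\to[0,1]$, positive exactly off $S$, such that $\rho\le\operatorname{dist}(\cdot,S)$ and each ball of center $x$ and radius $\rho(x)$ lies in a member of $\mathcal V$. Open covers of separable metric spaces have countable star-finite open refinements [9, Section 5.3]. Hence there are an open cover $(U_i)$ of $\ell^2\setminus S$, each member meeting only finitely many others, and points $a_i\in c_{00}$ with $\|x-a_i\|<\rho(x)/4$ on $U_i$. Let $(\pi_i)$ be a subordinate partition of unity.

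Choose disjoint infinite sets $N_i\subset\mathbb N$ such that $N_i$ misses the support of $a_j$ whenever $U_i\cap U_j\ne\emptyset$. Let $c_i$ be a copy of $c$ on the coordinates $N_i$. Put $\Phi(x)=x$ on $S$, and elsewhere put

$$\Phi(x)=\sum_i\pi_i(x)a_i+\sum_it_i(x)c_i(x),\qquad t_i=\tfrac14\rho\sqrt{\pi_i}.$$

Then $\Phi(x)\in\ell^1$ and $\|\Phi(x)-x\|\le\rho(x)/2$. So $\Phi$ is continuous and $\mathcal V$-small, and it maps the complement of $S$ into itself. If $\Phi(x)=\Phi(y)$ and $\pi_i(x)>0$, then (3), applied on $N_i$, gives $x=y$.

It remains to show that $(x_n)$ has a convergent subsequence whenever $\Phi(x_n)$ converges. This is clear if $\liminf\rho(x_n)=0$, so assume $\rho(x_n)\ge r>0$. When $\pi_i(x_n)>0$, the restriction of $\Phi(x_n)$ to $N_i$ is $t_i(x_n)c_i(x_n)$. Therefore

$$(r/16)^2\sum_{i>I}\pi_i(x_n)\le\sum_{i>I}\|\Phi(x_n)|_{N_i}\|^2,$$

and the right side tends to $0$ as $I\to\infty$, uniformly in $n$. Consequently, for some $i$, a subsequence of $t_i(x_n)$ has a positive limit. Along it $c(x_n)$ converges, and so does $x_n$. □

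## 4. On the domain of operators of type (D)

In this section $T$ is maximal monotone of type (D), $h$ is a convex representation of $T$, $D=D(T)$, and $C=\operatorname{cl}D$ is infinite-dimensional. Put

$$\gamma(x,x^*)=h(x,x^*)-\langle x,x^*\rangle.$$

Fix $\phi_1,\phi_2,\ldots\in X^*$ whose restrictions to the closed span of $C-C$ are linearly independent and separate its points. Let $P_N=(\phi_1,\dots,\phi_N)$.

Let $E$ be the set of $x\in\operatorname{Pr}_X(\operatorname{dom}h)$ such that every functional attaining its supremum over $C$ at $x$ is constant on $C$. It is a convex subset of $C$, by [16, Proposition 4.1].

The set $E$ is dense in $C$. Indeed, take $(d_j,d_j^*)\in T$ with $(d_j)$ dense in $D$. A convex series $p=\sum t_jd_j$ with positive weights decreasing fast enough belongs to $E$. So does $(1-t)d+tp$ for $d\in D$ and $t\in(0,1]$.

Separation in $\mathbb R^N$ gives

$$P_N(E)\subset\operatorname{int}P_N(C)=\operatorname{int}P_N(\operatorname{conv}D).\tag{4}$$

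The next lemma moves a continuous family of points into $D$ without changing finitely many of their coordinates.

**Lemma 4.1.** *Let $\Omega$ be a metric space. Let $u:\Omega\to E$ and $u^*:\Omega\to X^*$ be norm continuous, with $\gamma(u,u^*)$ locally bounded. Let $\varepsilon:\Omega\to(0,\infty)$ be continuous and $N:\Omega\to\mathbb N$ locally bounded. Then there is a continuous $g:\Omega\to D$ such that*

$$\|g(a)-u(a)\|\le\varepsilon(a),\qquad P_{N(a)}g(a)=P_{N(a)}u(a)\qquad\forall a\in\Omega.$$

*Proof.* Choose continuous functions $\beta>\gamma(u,u^*)$ and $\nu\ge N$, and put $\lambda=25\beta/\varepsilon^2$. Let $M>0$ be a continuous function, to be fixed at the end, and let

$$M_k=M\min\{1,(\nu+1-k)^+\}.$$

Locally, only finitely many $M_k$ are nonzero. For $\zeta=(x,x^*,s)\in X\times X^*\times[-1,1]^{\mathbb N}$ write $t_k=\langle x-u(a),\phi_k\rangle$, and define

$$v_a(\zeta)=x^*+\sum_kM_k(a)s_k\phi_k,\qquad \Gamma_a(\zeta)=\gamma(x,x^*)+\sum_kM_k(a)\bigl(|t_k|-s_kt_k\bigr).$$

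Then $\Gamma_a\ge0$. The pairs $(x,v_a(\zeta))$ with $\Gamma_a(\zeta)=0$ form the graph of $T+\partial\pi_a$, where $\pi_a(x)=\sum_kM_k(a)|t_k|$. The function

$$\Gamma_a(\zeta)+\langle x,v_a(\zeta)\rangle=h(x,x^*)+\sum_kM_k(a)\bigl(|t_k|+s_k\langle u(a),\phi_k\rangle\bigr)$$

is convex in $\zeta$. Evaluating it at a midpoint and using $\Gamma_a\ge0$, we get

$$\langle x-x',v_a(\zeta)-v_a(\zeta')\rangle\ge-2\Gamma_a(\zeta)-2\Gamma_a(\zeta').\tag{5}$$

*Step 1: the iteration.* We construct $\zeta_n(a)$ such that its first component $x_n(a)$ and $v_n(a)=v_a(\zeta_n(a))$ are continuous, and $\Gamma_a(\zeta_n(a))\le4^{-n}\beta(a)$. Start with $\zeta_0=(u,u^*,0)$. Given $\zeta_n$, omit the argument $a$ and put

$$\Psi_a(\zeta)=\Gamma_a(\zeta)+\Bigl[\tfrac\lambda2\|x-x_n\|^2+\tfrac1{2\lambda}\|v_a(\zeta)-v_n\|^2+\langle x-x_n,v_a(\zeta)-v_n\rangle\Bigr].$$

The bracket is nonnegative and $\Psi_a$ is convex. By (1) for $\lambda^{-1}(T+\partial\pi_a)$, its infimum is $0$. For fixed $\zeta$ with $h(x,x^*)<\infty$, it is continuous in $a$.

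Thus each point of $\Omega$ has a neighborhood on which one constant $\zeta$ satisfies $\Psi_a(\zeta)<4^{-n-1}\beta(a)$. A partition of unity combines these constants into $\zeta_{n+1}(a)$, which satisfies the same inequality by convexity. From (5),

$$\lambda\|x_{n+1}-x_n\|^2+\lambda^{-1}\|v_{n+1}-v_n\|^2\le5\cdot4^{-n}\beta.$$

Hence $x_n$ and $v_n$ converge locally uniformly to continuous maps $g$ and $v$, and

$$\|g-u\|\le\varepsilon,\qquad\|v-u^*\|\le25\beta/\varepsilon.\tag{6}$$

These bounds do not depend on $M$.

Fix $a$. Along a subsequence, the third components of $\zeta_n(a)$ converge coordinatewise to some $s$. Put $w_k=M_k(a)s_k$ and $w=\sum w_k\phi_k$, a finite sum. Lower semicontinuity of $h$ gives $\Gamma_a(g(a),v(a)-w,s)=0$. That is,

$$(g(a),v(a)-w)\in T,\qquad w_kt_k=M_k(a)|t_k|,\quad\text{where } t_k=\langle g(a)-u(a),\phi_k\rangle.\tag{7}$$

In particular $g(a)\in D$ and $\langle g(a)-u(a),w\rangle\ge0$.

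*Step 2: the choice of $M$.* Fix $a_0\in\Omega$ and an integer $m>\nu(a_0)+1$. By (4) there are finitely many $(d_j,d_j^*)\in T$ and $r>0$ such that, for $a$ near $a_0$, the convex hull of the vectors $P_m(u(a)-d_j)$ contains the Euclidean ball of center $0$ and radius $r$. Near $a_0$ we also have $w_k=0$ for $k>m$. By (7) and monotonicity,

$$r\max_k|w_k|\le\max_j\langle u(a)-d_j,w\rangle\le\max_j\langle g(a)-d_j,w\rangle\le\max_j\|g(a)-d_j\|\,\|v(a)-d_j^*\|.$$

By (6), the right side is bounded near $a_0$, independently of $M$. So there is a continuous function $b$, independent of $M$, with $|w_k|\le b(a)$ for all $a$ and $k$.

Take $M=b+1$. For $k\le N(a)$ we have $M_k(a)=M(a)>|w_k|$, and (7) forces $t_k=0$. □

**Proposition 4.2.** *Let $S\subset D$ be closed in $X$, let $A\subset C$ be homeomorphic to a polytope, and let $\eta>0$. There is a closed embedding $g:A\cup S\to C$ with values in $D$ which fixes $S$ pointwise and moves no point by more than $\eta$. If $S$ is a Z-set in $C$, so is $g(A\cup S)$.*

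*Proof.* Put $\Omega=A\setminus S$, $\delta=\min\{1,\operatorname{dist}(\cdot,S)\}$ and $\varepsilon=\frac12\min\{\eta,\delta/3\}$. Embedding $A$ in a simplex gives continuous functions $b_0,\dots,b_m\ge0$ on $A$ which have sum $1$ and separate points.

No nonempty relatively open subset of $E$ is finite-dimensional. Hence we can choose a countable partition of unity $(\pi_i)$ on $\Omega$ and affinely independent points $e_{ij}\in E$, $0\le j\le m$, such that $\|e_{ij}-a\|\le\varepsilon(a)$ whenever $\pi_i(a)>0$. Choose $e_{ij}^*$ with $h(e_{ij},e_{ij}^*)<\infty$, and put

$$(u,u^*)=\sum_{i,j}\pi_ib_j\,(e_{ij},e_{ij}^*).$$

Then $\|u(a)-a\|\le\varepsilon(a)$ and $\gamma(u,u^*)$ is locally bounded. The map $u$ is injective, because $u(a)$ determines the numbers $\pi_i(a)b_j(a)$, and hence the numbers $b_j(a)$.

The compact sets $A_i=\{a\in A\mid2^{-i-2}\le\delta(a)\le2^{-i}\}$, $i\ge0$, form a locally finite cover of $\Omega$. Each $L_i=\operatorname{aff}u(A_i)$ is finite-dimensional. Choose $N_i\ge\dim L_i+3$ such that $P_{N_i}$ is injective on $L_i$. Lemma 4.1, with $N(a)=\max\{N_i\mid a\in A_i\}$, gives a continuous $g:\Omega\to D$ with

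$$\|g(a)-a\|\le\min\{\eta,\delta(a)/3\},\qquad P_{N_i}g=P_{N_i}u\ \text{ on }A_i.\tag{8}$$

Extend $g$ by the identity on $S$. By (8) the extension is continuous, and $g(\Omega)$ misses $S$.

Suppose $g(a)=g(a')$ with $a,a'\in\Omega$. Then $|\delta(a)-\delta(a')|\le(\delta(a)+\delta(a'))/3$, so $\delta(a)$ and $\delta(a')$ differ by a factor of at most $2$. Hence $a$ and $a'$ lie in a common $A_i$. By (8), $u(a)=u(a')$, and so $a=a'$.

Thus $g$ is injective. It is a closed map, since $A$ is compact and $g$ is the identity on $S$. Finally, each $g(A_i)$ is a Z-set by (4), (8) and Lemma 3.3(b). This proves the last assertion. □

**Lemma 4.3.** *If $C=X$ and $D\ne X$, then every closed subset of $X$ contained in $D$ is a Z-set in $X$.*

*Proof.* It suffices to treat the sets $F_n$ of (2). Let $L\subset X$ be compact, and suppose $rB_X\subset F_n-L$ for some $r>0$. By density, $-L\subset F_m+\frac r2B_X$ for some $m\ge n$. With $K=\operatorname{cl\,conv}F_m$, we get $rB_X\subset2K+\frac r2B_X$. Comparing support functions gives $\frac r2B_X\subset2K$, contrary to Lemma 2.2. So there are arbitrarily small $y$ with $(L+y)\cap F_n=\emptyset$. □

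## 5. On subdifferentials with prescribed domain

We first encode an $F_\sigma$ set by differences of convex functions.

**Lemma 5.1.** *Let $D\subset X$ be an $F_\sigma$ set. There are a decreasing sequence $\eta_l>0$ and convex $2^{-l}$-Lipschitz functions $\alpha_l,\beta_l$ with $|\alpha_l(0)|,|\beta_l(0)|\le2^{-l}$, $l\ge1$, such that:*

(a) *if $x\in D$, then $\alpha_l(x)-\beta_l(x)=-\eta_l$ for all large $l$;*

(b) *if $x\notin D$, then $\alpha_l(x)-\beta_l(x)=\eta_l$ for infinitely many $l$.*

*Proof.* Differences of Lipschitz convex functions form a vector lattice $\mathcal L$ containing the constants. Write $D$ as an increasing union of closed sets $G_n$. The set $X\setminus G_n$ is a countable union of open balls with centers $y_j$ and radii $r_j\le1$. Put

$$c_n(x)=\sum_j2^{-j}\bigl(\max\{\|x-y_j\|,r_j\}-\|y_j\|\bigr)-\sum_j2^{-j}\bigl(\|x-y_j\|-\|y_j\|\bigr).$$

Then $c_n\in\mathcal L$, $0\le c_n\le1$, and $c_n$ vanishes exactly on $G_n$.

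The function $\tau(t)=\max\{-1,\min\{1,8t-3,3-2t\}\}$ equals $1$ on $[1/2,1]$ and $-1$ outside $(1/4,2)$. Consider the functions $\tau(2^ic_n)\in\mathcal L$ for $n\ge1$ and $i\ge0$. At a point of $D$, all but finitely many equal $-1$. At a point outside $D$, for each $n$ one of them equals $1$. Enumerate these functions, write each as a difference of Lipschitz convex functions, and multiply the $l$-th by a small enough $\eta_l$. □

For $T=\partial f$, the representation $h(x,x^*)=f(x)+f^*(x^*)$ has $\operatorname{Pr}_X(\operatorname{dom}h)=\operatorname{dom}f$. The next theorem is therefore a converse to [16, Proposition 4.1 and Lemma 4.3].

**Theorem 5.2.** *Let $f$ be a proper l.s.c. convex function on the separable Banach space $X$, and let $D(\partial f)\subset D\subset\operatorname{dom}f$. Then $D=D(\partial g)$ for some proper l.s.c. convex $g$ if and only if $D$ is an $F_\sigma$ set.*

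*Proof.* Necessity follows from Lemma 2.2. For sufficiency, subtract a continuous affine minorant so that $f\ge0$. The functions

$$f_k(x)=\inf_p\ f(p)+k\|x-p\|$$

are convex and $k$-Lipschitz. They increase with $k$ and lie between $0$ and $f$. If $f_k(x)=f(x)$, then $x\in D(\partial f)$.

Take $\eta_l,\alpha_l,\beta_l$ from Lemma 5.1 and put

$$k_l=\frac{3^ll}{\eta_l},\qquad\psi_l=\frac{\eta_l}{l}f_{k_l},\qquad g_l=\max\{\psi_l+\alpha_l,\beta_l\},\qquad g=\sum_lg_l.$$

Each $\psi_l$ is $3^l$-Lipschitz. Since $g_l\ge\beta_l$ and $\sum\beta_l$ is continuous, $g$ is convex, l.s.c. and never $-\infty$.

Let $x\in D$. Then $\psi_l(x)\le\eta_l$ for $l\ge f(x)$, so $g_l(x)=\beta_l(x)$ for all $l$ beyond some $l_0$. The continuous convex function $\sum_{l\le l_0}g_l+\sum_{l>l_0}\beta_l$ is a minorant of $g$ which agrees with it at $x$. Hence $g$ is proper and $x\in D(\partial g)$.

Now let $x\notin D$ and $g(x)<\infty$. Take any $l$ with $\alpha_l(x)>\beta_l(x)$. Since $x\notin D(\partial f)$, we have $f_{k_l}(x)<f(x)$. By lower semicontinuity, a minimizing sequence for $f_{k_l}(x)$ eventually stays a positive distance from $x$. It therefore contains a point $p\ne x$ with

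$$f(p)\le f_{k_l}(x)-\tfrac34k_l\|x-p\|.$$

Let $y=x+t(p-x)$, with $t\in(0,1)$ so small that $\alpha_l(y)>\beta_l(y)$. By convexity,

$$g_l(y)-g_l(x)\le\bigl(-\tfrac34\,3^l+2^{-l}\bigr)\|y-x\|.$$

For $m>l$ we have $f_{k_m}(p)\le f(p)\le f_{k_m}(x)$. Thus $\psi_m(y)\le\psi_m(x)$, and $g_m(y)-g_m(x)\le2^{-m}\|y-x\|$. For $m<l$, the function $g_m$ is $(3^m+2^{-m})$-Lipschitz. Adding these estimates,

$$g(y)-g(x)\le\bigl(1-\tfrac14\,3^l\bigr)\|y-x\|.$$

Any subgradient of $g$ at $x$ would have norm at least $3^l/4-1$. By Lemma 5.1(b) this holds for infinitely many $l$, so $\partial g(x)=\emptyset$. □

**Corollary 5.3.** *Each of the following is the domain of the subdifferential of a proper l.s.c. convex function:*

(a) *a nonempty $\sigma$-compact nearly convex subset of $X$;*

(b) *an $F_\sigma$ subset of $\ell^2$ between $c_{00}$ and $\ell^1$;*

(c) *an $F_\sigma$ subset of $\ell^2$ between $B\cap c_{00}$ and $B$.*

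*Proof.* (a) Write the set $D$ as an increasing union of compact sets $K_k$. Choose increasing nonempty polytopes $\Pi_k\subset D$ with $\operatorname{dist}(\cdot,\Pi_k)\le4^{-k}$ on $K_k$. Then $f=\sum_k3^k\operatorname{dist}(\cdot,\Pi_k)$ is finite on $D$.

Let $x\in\operatorname{dom}f$ lie in no $\Pi_k$, and let $p_k$ be a nearest point to $x$ in $\Pi_k$. Then $f(p_k)-f(x)\le-\frac123^k\|p_k-x\|$ for every $k$, so $\partial f(x)=\emptyset$. Thus $D(\partial f)\subset D$, and Theorem 5.2 applies.

For (b) take $f=\|\cdot\|_1$ on $\ell^2$, and for (c) add to it the indicator function of $B$. If $x^*\in\partial f(x)$, deleting the $k$-th coordinate of $x$ shows that $|x_k^*|\ge1$ whenever $x_k\ne0$. Since $x^*\in\ell^2$, we get $x\in c_{00}$. Again Theorem 5.2 applies. □

## 6. Classification results in separable Banach spaces

Two pairs $(C,D)$ and $(C_0,D_0)$ are *homeomorphic* if some homeomorphism of $C$ onto $C_0$ maps $D$ onto $D_0$.

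**Lemma 6.1.** *Let $T$ be maximal monotone of type (D), with $C=\operatorname{cl}D(T)$ infinite-dimensional. Let $H_0:C_0\to C$ be a homeomorphism, where $C_0$ is a closed convex subset of a separable Banach space. Let $\Pi_1\subset\Pi_2\subset\cdots$ be polytopes in $C_0$, and let $\varepsilon>0$. Then there is a homeomorphism $H:C_0\to C$ with $d(H,H_0)\le\varepsilon$ and $H(\bigcup_n\Pi_n)\subset D(T)$.*

*Proof.* Put $\Pi_0=\emptyset$, and suppose that $H_n$ maps $\Pi_n$ into $D(T)$. By Lemma 3.3(a), $S=H_n(\Pi_n)$ and $A=H_n(\Pi_{n+1})$ are Z-sets. Proposition 4.2 gives a homeomorphism $g$ of $A$ onto a Z-set contained in $D(T)$, fixing $S$ pointwise. Since $A$ is compact, we can make $g$ $\mathcal V$-small for any given open cover $\mathcal V$.

By Theorem 3.1(b) and Lemma 3.2, we can choose $g$ so that it extends to a homeomorphism $G$ of $C$ with $d(G\circ H_n,H_n)\le2^{-n-1}\varepsilon$. Put $H_{n+1}=G\circ H_n$. The limit $H$ is a homeomorphism which agrees with $H_n$ on $\Pi_n$. □

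Our first main result extends Minty's theorem to infinite dimensions.

**Theorem 6.2.** *Let $T$ be maximal monotone of type (D) on a separable Banach space, and let $\varepsilon>0$. There is a homeomorphism of $\operatorname{cl}D(T)$ which moves no point by more than $\varepsilon$ and maps $D(T)$ onto a nearly convex set.*

*Proof.* If $C=\operatorname{cl}D(T)$ is finite-dimensional, restrict $T$ to its affine hull as in the proof of [16, Corollary 4.5]. Minty's theorem shows that the identity will do.

Otherwise apply Lemma 6.1 with $H_0$ the identity of $C$ and $\Pi_n$ the convex hull of the first $n$ terms of a dense sequence in $C$. The required map is $H^{-1}$. □

**Theorem 6.3.** *For a topological space $C$ and a subset $D$, the following are equivalent.*

(a) *$(C,D)$ is homeomorphic to $(\operatorname{cl}D(T),D(T))$ for a maximal monotone operator $T$ of type (D) on a separable Banach space.*

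(b) *$(C,D)$ is homeomorphic to a pair of kind* (I) *or* (II).

(c) *$(C,D)$ is homeomorphic to $(\operatorname{cl}D(\partial f),D(\partial f))$ for a proper l.s.c. convex function $f$ on $\ell^2$.*

*Proof.* Corollary 5.3(a),(c) gives (b)⇒(c), since in kind (I) the set $D_0$ is $\sigma$-compact. Theorem 2.1 gives (c)⇒(a). For (a)⇒(b), let $D=D(T)$ and $C=\operatorname{cl}D$. By Lemma 2.2, $D$ is an $F_\sigma$ set.

If $C$ is not locally compact, Theorem 3.1(a) gives a homeomorphism $H_0:B\to C$. Apply Lemma 6.1 with $\Pi_n$ the set of points of $B$ supported in $\{1,\dots,n\}$. The pair $(B,H^{-1}(D))$ is of kind (II).

If $C$ is locally compact, we may replace $D$ by a dense nearly convex $F_\sigma$ subset of $C$, by Theorem 6.2. After a translation, $0\in C$. Let $L:X\to\ell^2$ be linear, continuous and injective.

Suppose that $x_n\in C$ and $Lx_n$ converges. If $(x_n)$ were unbounded, compactness of $C\cap B_X$ would give a limit point of $x_n/\|x_n\|$ of norm $1$ in $\ker L$. So $(x_n)$ is bounded, and it has a convergent subsequence. Thus $L|_C$ is a closed affine embedding, and $(L(C),L(D))$ is of kind (I). □

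For dense domains, the normal form also records how the domain sits in the whole space.

**Theorem 6.4.** *Let $T$ be maximal monotone of type (D) on a separable Banach space $X$, with $D(T)$ dense and different from $X$. Then there is a homeomorphism of $X$ onto $\ell^2$ which maps $D(T)$ onto an $F_\sigma$ set $D_0$ with*

$$c_{00}\subset D_0\subset\ell^1.\tag{9}$$

*If $X=\ell^2$, it can be taken uniformly as close to the identity as we wish. Conversely, every $F_\sigma$ subset of $\ell^2$ satisfying* (9) *is the domain of a subdifferential on $\ell^2$.*

*Proof.* The converse is Corollary 5.3(b). Put $D=D(T)$. By Minty's theorem $X$ is infinite-dimensional, so there is a homeomorphism $H_0:\ell^2\to X$. If $X=\ell^2$, take the identity.

Fix $\varepsilon>0$. Let $\Pi_n=[-n,n]^n\subset c_{00}$, let $F_n$ be as in (2), and put $S_0=\emptyset$. We construct homeomorphisms $H_n:\ell^2\to X$ and increasing closed sets $S_n\subset\ell^2$ such that, for $n\ge1$,

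$$\Pi_n\subset S_n\subset\ell^1,\qquad F_n\subset H_n(S_n)\subset D,$$

$$H_n=H_{n-1}\text{ on }S_{n-1},\qquad d(H_n,H_{n-1})\le2^{-n}\varepsilon.$$

Suppose $H_n$ and $S_n$ are given. Apply Proposition 4.2 to $S=H_n(S_n)$ and $A=H_n(\Pi_{n+1})$. By Lemma 4.3, $S$ is a Z-set, and hence so are $A\cup S$ and $g(A\cup S)$. The map $g$ moves only points of the compact set $A$. As in Lemma 6.1, we obtain a homeomorphism $H'$ with $d(H',H_n)\le2^{-n-2}\varepsilon$ which agrees with $H_n$ on $S_n$ and maps $S'=S_n\cup\Pi_{n+1}$ into $D$.

Next, $R=S'\cup H'^{-1}(F_{n+1})$ is a Z-set in $\ell^2$, again by Lemma 4.3. Take $\Phi$ from Lemma 3.4, fixing $S'$, and put $S_{n+1}=\Phi(R)$. This set is closed and contained in $\ell^1$, so it is a Z-set by Lemma 3.3(c).

If the cover in Lemma 3.4 is fine enough, $\Phi|_R$ extends to a homeomorphism $G$ of $\ell^2$ such that $H_{n+1}=H'\circ G^{-1}$ satisfies $d(H_{n+1},H')\le2^{-n-2}\varepsilon$. Then $H_{n+1}=H'$ on $S'$, and

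$$H_{n+1}(S_{n+1})=H'(S')\cup F_{n+1}.$$

This completes the induction.

By Lemma 3.2 the limit $H$ is a homeomorphism, and $d(H,H_0)\le\varepsilon$. It agrees with $H_n$ on $S_n$. Therefore $H^{-1}(D)=\bigcup_nS_n$, which is an $F_\sigma$ set satisfying (9). □

In separable reflexive spaces, Theorems 6.2–6.4 cover every maximal monotone operator. Applied to $T^{-1}$, they also describe its range.

**Corollary 6.5.** *In a separable Banach space, the domain of a maximal monotone operator of type (D) is an absolute retract for metric spaces. So is $D(T_1)\cap D(T_2)$ when $T_1,T_2$ are of type (D) and have convex representations $h_1,h_2$ for which*

$$\bigcup_{\lambda>0}\lambda\bigl(\operatorname{Pr}_X(\operatorname{dom}h_1)-\operatorname{Pr}_X(\operatorname{dom}h_2)\bigr)$$

*is a closed subspace.*

*Proof.* A nonempty nearly convex set is an absolute retract. To see this, use Dugundji's extension formula, replacing each averaged value by a point of the dense convex subset, with errors tending to $0$ near the closed set from which one extends. Theorem 6.2 now gives the first assertion. Under the displayed condition, $T_1+T_2$ is maximal monotone of type (D) [15, 24], which gives the second. □

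**Example 6.6.** The homeomorphism in Theorem 6.2 is needed even in Hilbert space. On $\ell^2$ let

$$f(x)=\sum_{k\ge2}\bigl(|x_k-2^{-k}x_1^2|+2^{-k}x_1^2\bigr)=\sum_{k\ge2}\max\{x_k,\ 2^{1-k}x_1^2-x_k\}.$$

This function is proper, l.s.c. and convex. If $x_k=2^{-k}x_1^2$ for all large $k$, dropping the corresponding absolute values gives a continuous convex minorant which is exact at $x$. At any other point of $\operatorname{dom}f$, infinitely many partial derivatives equal $\pm1$, so there is no subgradient in $\ell^2$. Hence

$$D(\partial f)=\{x\mid x_k=2^{-k}x_1^2\text{ for all large }k\}.$$

This set is dense, but $x_1$ is constant on each of its convex subsets. It is therefore not nearly convex.

Type (D) cannot be omitted from Theorems 6.2 and 6.3 or from Corollary 6.5, since the operator of [4] has a disconnected domain. Our theorems list all the topological types that occur; they do not decide when two members of the list are homeomorphic.
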